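# Dependence of Markov risk measures on the description of the state

Claude

*Autonomous unpublished manuscript*

**Abstract** A cost process can be generated by many Markov models. They have the same expected cost, but not the same Markov risk. We study finite irreducible models and their long-run risk, the limit of the normalized discounted risk as the discount factor tends to one. The one-step risk measure is coherent and law invariant, and the supremum $d$ of the relative entropies of its dual densities is positive and finite. We prove that the models generating a given cost process attain every risk strictly between the mean and the entropic value-at-risk rate of radius $d$, and no risk outside the corresponding closed interval. For independent identically distributed costs with $K\ge2$ values, we then study the least risk premium achievable with $n$ states. It always lies between constant multiples of $1/n$ and $1/\sqrt n$. It is of order $1/n$ if the centered costs are commensurable and the dual densities are uniformly bounded. For almost every cost distribution it equals $n^{-(K+2)/(2K+2)+o(1)}$, for every risk measure in the class considered.

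**Keywords** Markov risk measures · Hidden Markov realizations · Entropic value-at-risk · Large deviations · Diophantine approximation

**Mathematics Subject Classification** 90C40 · 91B30 · 60J10 · 60F10 · 11J83

## 1 Introduction

Markov risk measures, introduced by Ruszczyński [15], evaluate a cost sequence by repeatedly applying a coherent measure of risk to a function of the next state. The states, however, are chosen by the modeler. It has been known since Blackwell and Koopmans [2] that a function of a Markov chain does not determine the chain. This is harmless for expected cost criteria, which see only the costs. For Markov risk measures it raises a question: *how much of the risk is a property of the costs, and how much is a property of the states used to describe them?*

That recursive preferences react to the timing of information is well understood; see [6,12,16]. Nested and static risk measures on a given scenario tree are compared in [11,18]. Nested risk is continuous in the nested distance [14], which takes the information structure into account. Entropic risk measures and their behavior under aggregation are studied in [1,3,7]. To our knowledge, neither the set of Markov risks compatible with one cost process nor its dependence on the number of states has been determined.

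Our plan is to fix the law of the entire cost process and to vary the model. We find that the possible long-run risks form an interval whose endpoints depend on the risk measure through one number only, an entropy. The lower endpoint is the mean, so the risk premium can be made arbitrarily small without changing any cost. For independent costs, the number of states needed for this is polynomial in the accuracy, with an exponent governed by the arithmetic of the cost distribution.

In Sect. 2 we describe the models and our assumptions. In Sect. 3 we determine the range of the long-run risk. Section 4 formulates the results on the number of states. The lower bounds are proved in Sect. 5, and the models attaining the upper bounds are constructed in Sect. 6. In Sect. 7 we discuss relations to entropic and risk-sensitive criteria.

## 2 Markov cost models and realizations

Let $\mathscr A$ be a nonempty set of probability densities on $(0,1)$ which contains, with each density, all densities having the same distribution. The functional

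$$\varrho(Y)=\sup_{\zeta\in\mathscr A}\mathbb E[\zeta Y]$$

is a coherent measure of risk. It depends only on the distribution of $Y$, and so we may apply it to any bounded random variable. Throughout the paper we assume that

$$0<d:=\sup_{\zeta\in\mathscr A}\mathbb E[\zeta\ln\zeta]<\infty. \tag{1}$$

We write $h(p)$ for the risk of the indicator of an event of probability $p$.

*Example 1* For the Average Value at Risk at level $\beta\in(0,1)$, the set $\mathscr A$ consists of the densities bounded by $1/\beta$, and $d=\ln(1/\beta)$. For the mean–semideviation of order $r\in[1,\infty)$ with weight in $(0,1]$, the set $\mathscr A$ is bounded in $\mathscr L_{r/(r-1)}$, and (1) holds as well. If $\mathscr A$ consists of all densities with $\mathbb E[\zeta\ln\zeta]\le d$, we obtain the entropic value-at-risk [1,7],

$$\operatorname{EVaR}_d(Y)=\inf_{\gamma>0}\frac{\ln\mathbb E e^{\gamma Y}+d}{\gamma}.$$

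**Lemma 1** *There is $\kappa>0$ such that for all bounded $Y$*

$$\mathbb EY+\kappa\,\mathbb E|Y-\mathbb EY|\le\varrho(Y)\le\operatorname{EVaR}_d(Y). \tag{2}$$

*Moreover, $h(p)\to0$ as $p\downarrow0$. If $u\le v$, $Y\le v$, and $\mathbb P(Y>u)\le p$, then*

$$\varrho(Y)\le u+(v-u)h(p). \tag{3}$$

*Proof* As $d>0$, the set $\mathscr A$ contains a nonconstant nonincreasing density $\zeta$. The function $\varphi(p)=\int_0^p\zeta$ is concave, and $\kappa:=\varphi(1/2)-1/2>0$. Hence $\varphi(p)-p\ge2\kappa\min(p,1-p)$. Taking $Y$ nonincreasing on $(0,1)$, we get

$$\varrho(Y)-\mathbb EY\ge\int\big[\varphi(\mathbb P(Y>t))-\mathbb P(Y>t)\big]dt\ge2\kappa\,\mathbb E|Y-\operatorname{med}Y|\ge\kappa\,\mathbb E|Y-\mathbb EY|.$$

The right inequality in (2) follows from the entropy inequality $\gamma\mathbb E[\zeta Y]\le\ln\mathbb Ee^{\gamma Y}+\mathbb E[\zeta\ln\zeta]$. For an indicator and $\gamma=\ln(1/p)$ it gives $h(p)\le(d+\ln2)/\ln(1/p)$. Inequality (3) follows from monotonicity. □

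**Definition 1** A *model* $M=(\mathscr X,Q,c)$ consists of a finite set $\mathscr X$, an irreducible transition kernel $Q$, and a cost function $c:\mathscr X\to\mathbb R$. Its *cost process* is $Z_t=c(x_t)$, where $\{x_t\}$ is the stationary chain with kernel $Q$. A *realization* of a process is a model whose cost process has the same law.

A controlled model under a stationary policy is of this form, if the induced chain is finite and irreducible. The risk transition mapping $\sigma(v,x)$ is the value of $\varrho$ at $v(y)$, where $y$ has distribution $Q(x,\cdot)$. By [15, Lemma 4], the discounted measure of risk $v_\alpha(x)$, for the initial state $x$, is the unique solution of $v=c+\alpha\sigma(v,\cdot)$.

The next lemma is a standard fact of nonlinear Perron–Frobenius theory (cf. [8]). We include its proof because we need part (iii).

**Lemma 2** *For every model there is a unique number $\lambda=\lambda(M)$ for which the equation*

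$$\lambda+w(x)=c(x)+\sigma(w,x),\quad x\in\mathscr X, \tag{4}$$

*has a solution $w$. Moreover:*

(i) *$(1-\alpha)v_\alpha(x)\to\lambda$ as $\alpha\uparrow1$, for every $x$;*

(ii) *If $c+\sigma(u,\cdot)\le b+u$ for a function $u$ and a number $b$, then $\lambda\le b$;*

(iii) *$\lambda$ is continuous in $Q$ on every set of irreducible kernels having the same pattern of positive entries.*

*Proof* The function $u_\alpha=v_\alpha-\min v_\alpha$ satisfies

$$(1-\alpha)\min v_\alpha+u_\alpha=c+\alpha\sigma(u_\alpha,\cdot).$$

By (2), $\alpha Qu_\alpha\le u_\alpha+2\|c\|_\infty$. Following paths from a zero of $u_\alpha$, we bound $u_\alpha$ for $\alpha\ge1/2$ in terms of $\|c\|_\infty$, $|\mathscr X|$, and the least positive entry of $Q$. Every accumulation point of $((1-\alpha)\min v_\alpha,u_\alpha)$ solves (4).

To prove (ii), evaluate (4) at a maximizer of $w-u$ and use $\sigma(w,\cdot)\le\sigma(u,\cdot)+\max(w-u)$. This also gives the uniqueness of $\lambda$, and thus (i).

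If $Q(x,\cdot)$ changes by $p$ in total variation, then $\sigma(v,x)$ changes by at most $(\max v-\min v)h(p)$, by coupling and subadditivity. Since our bound on the solutions is locally uniform in $Q$, we can pass to the limit in (4), and (iii) follows from uniqueness. □

We call $\lambda(M)$ the *long-run risk* of the model.

*Example 2* In the spirit of [15, Example 1], consider a device that fails independently in each period with probability $0.01$, at cost 1. Let $\varrho$ be the Average Value at Risk at level $0.1$. In the obvious two-state model $\lambda=0.1$, and full insurance at the price $0.05$ per period is worth buying. Theorem 1 below shows that other realizations of the same failure process give every value of $\lambda$ strictly between $0.01$ and $\operatorname{EVaR}_{\ln10}(Z_1)\approx0.64$. In some of them this insurance is refused. In others, a price twelve times higher is accepted.

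## 3 The range of the long-run risk

Let $\{Z_t\}$ be the cost process of some model. Define

$$m=\mathbb EZ_1,\qquad \Lambda(\gamma)=\lim_{T\to\infty}\frac1T\ln\mathbb E\exp\Big(\gamma\sum_{t=1}^TZ_t\Big),\qquad \bar m=\inf_{\gamma>0}\frac{\Lambda(\gamma)+d}{\gamma}.$$

These quantities depend only on the law of the process. In every realization, $e^{\Lambda(\gamma)}$ is the Perron root of the matrix $[e^{\gamma c(x)}Q(x,y)]$. We call $\bar m$ the *entropic value-at-risk rate*. For independent costs it equals $\operatorname{EVaR}_d(Z_1)$.

**Theorem 1** *Assume (1). Every realization $M$ of $\{Z_t\}$ satisfies $m\le\lambda(M)\le\bar m$. Conversely, every number in $(m,\bar m)$ is the long-run risk of a realization. It can be obtained from any prescribed realization by adding components to the state.*

*Proof* Integrating (4) with respect to the stationary distribution and using (2), we get $\lambda\ge m$. Let $\psi>0$ be the right Perron vector of $[e^{\gamma c(x)}Q(x,y)]$, and let $u=\gamma^{-1}\ln\psi$. By (2),

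$$c+\sigma(u,\cdot)\le c+\frac{\ln Q\psi+d}{\gamma}=\frac{\Lambda(\gamma)+d}{\gamma}+u.$$

Lemma 2(ii) yields $\lambda\le\bar m$.

Now fix $m<\lambda^*<b<\bar m$ and a realization with kernel $P$ and cost $c$. We shall let a sequence of signals, which carry no cost, announce the next block of states. Matching two events of exponentially small probability in this way is a familiar device in the comparison of statistical experiments (see, e.g., [17]).

*Step 1: Costly blocks.* A *block* is a path $\omega=(\omega_1,\dots,\omega_N)$ of the given chain. Let $P_y$ be the law of the block following the state $y$, and let $B=\{\omega:\sum_jc(\omega_j)>Nb\}$. The large deviation theorem for irreducible finite chains [5, Theorem 3.1.2] states that for every $y$

$$\liminf_{N\to\infty}\frac1N\ln P_y(B)\ge-\inf_{z>b}I(z),\qquad I(z)=\sup_{\gamma\in\mathbb R}[\gamma z-\Lambda(\gamma)].$$

For $z\ge m$ the supremum may be restricted to $\gamma\ge0$. Hence $I\le d$ on $[m,\bar m]$. As $I$ is convex and $I(m)=0$, we have $I<d$ on $[m,\bar m)$. Thus there is $d_1\in(0,d)$ such that $P_y(B)\ge e^{-Nd_1}$ for all $y$ and all large $N$.

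*Step 2: Signals.* Choose $\zeta\in\mathscr A$ and a finite partition of $(0,1)$, with cell lengths $f_i>0$ and cell integrals $f_i'$ of $\zeta$, such that $\sum_if_i'\ln(f_i'/f_i)>d_1$. This is possible because these sums approach $\mathbb E[\zeta\ln\zeta]$ along refining partitions. If a signal $\xi$ has distribution $f$, then

$$\varrho(v(\xi))\ge\sum_if_i'v(i)\quad\text{for all }v. \tag{5}$$

Let $G$ be the set of words $\xi=(\xi_1,\dots,\xi_{N-1})$ with $\prod_j(f'_{\xi_j}/f_{\xi_j})\ge e^{Nd_1}$. For the product measures, $f(G)\le e^{-Nd_1}\le P_y(B)$, while $f'(G)\to1$ by the law of large numbers. Define

$$P_y^\xi=P_y(\cdot\,|B)\ \text{ for }\xi\in G,\qquad P_y^\xi=\frac{P_y-f(G)P_y(\cdot\,|B)}{1-f(G)}\ \text{ for }\xi\notin G.$$

These are probability measures, and their average under $f$ is $P_y$.

*Step 3: A family of realizations.* Let $N$ be a prime larger than the number of states, so that $P^N$ is irreducible. For $\theta\in[0,1)$, the model $M_\theta$ has states $(j,\omega,\xi_1,\dots,\xi_{j-1})$, $1\le j\le N$, with cost $c(\omega_j)$. Its transitions are as follows.

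- If $j<N$, a new signal with distribution $f$ is appended, and $j$ increases by one.
- If $j=N$, a block $\omega'$ is drawn from $(1-\theta)P_y+\theta P_y^\xi$, where $y=\omega_N$, and the next state is $(1,\omega')$.

The signals are independent of the current and earlier blocks. Therefore the concatenated blocks form a Markov chain with kernel $P$. The model $M_\theta$ is irreducible, and the pattern of its positive entries does not depend on $\theta$. In the stationary regime the component $\omega_j$ is a copy of the given stationary chain. Thus $M_\theta$ is a realization, and $\lambda(M_\theta)$ is continuous in $\theta$ by Lemma 2(iii).

*Step 4: The ends of the family.* Let $b_N$ be the maximum over $y$ of the risk of $N^{-1}\sum_jc(\omega_j)$ under $P_y$. By the ergodic theorem and (3), $b_N\to m$. For $\theta=0$, the function $u=\sum_{i=j}^N(c(\omega_i)-b_N)$ satisfies $c+\sigma(u,\cdot)\le b_N+u$. Hence $\lambda(M_0)\le b_N<\lambda^*$ for large $N$.

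For general $\theta$, let $Q'$ be the kernel of $M_\theta$ with the signals drawn from $f'$. By (2), (4) and (5), $c+Q'w\le\lambda(M_\theta)+w$. Under a stationary distribution of $Q'$, the index $j$ is uniform and independent of the current block, which lies in $B$ with probability at least $\theta f'(G)$. Integration gives

$$\lambda(M_\theta)\ge\theta f'(G)\,b+(1-\theta f'(G))\min c.$$

This exceeds $\lambda^*$ for large $N$ and $\theta$ close to 1. By continuity, $\lambda(M_\theta)=\lambda^*$ for some $\theta$. □

## 4 Realizations with a given number of states

The models $M_\theta$ have exponentially many states in $N$. It is natural to ask whether the risk premium can be removed with much smaller models.

In Sects. 4–6 the costs are independent and take $K\ge2$ distinct values $z_i$ with probabilities $p_i>0$. We put

$$a_i=z_i-m,\qquad D=\max_i|a_i|,\qquad S_T=\sum_{t=1}^T(Z_t-m).$$

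For $n\ge K$, the *least premium with $n$ states* is

$$\Delta_n=\inf\{\lambda(M)-m:\ M\text{ is a realization with at most }n\text{ states}\}.$$

For $k\in\mathbb R^K$ let $s(k)=\sum_ik_i$ and $\langle k\rangle=|s(k)|+\|k-s(k)p\|_\infty^2$. If $k$ counts the occurrences of the cost values in $T$ periods, then $k\cdot a=S_T$, and $\langle k\rangle$ is typically of order $T$.

**Definition 2** The cost distribution is *Diophantine* if for every $\eta>0$

$$\inf_{k\in\mathbb Z^K\setminus\{0\}}|k\cdot a|\,\langle k\rangle^{K/2+\eta}>0. \tag{6}$$

For $K=2$ this means that $p_1$ has irrationality exponent 2. By Roth's theorem, every irrational algebraic $p_1$ qualifies.

The symbol $C$ denotes positive constants which may change from line to line. They may depend on $\varrho$, on the cost distribution, and on $\eta$ where it occurs, but never on the realization.

**Theorem 2** *Assume (1), and let the costs be independent and identically distributed with $K\ge2$ values. Then:*

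(i) *$1/(Cn)\le\Delta_n\le C/\sqrt n$;*

(ii) *If all $a_i$ are integer multiples of one number and the densities in $\mathscr A$ are uniformly bounded, then $\Delta_n\le C/n$;*

(iii) *If the cost distribution is Diophantine, then*

$$\lim_{n\to\infty}\frac{\ln\Delta_n}{\ln n}=-\frac{K+2}{2K+2}.$$

Part (ii) covers the Average Value at Risk and the first order mean–semideviation. For these measures, a fair coin has $\Delta_n$ of order $1/n$, whereas a coin with $p_1=1/\sqrt2$ has $\Delta_n=n^{-2/3+o(1)}$. Together with the next lemma, part (iii) shows that the exponent $1/2$ in (i) cannot be improved simultaneously for all $K$. The proof of the theorem occupies the next two sections.

**Lemma 3** *The distribution is Diophantine for Lebesgue almost every $(p,z)$.*

*Proof* Restrict $z$ to a cube, fix $\eta>0$, and put $r=T^{-K/2-\eta}$. We estimate the measure of the set of $(p,z)$ for which some $k\in\mathbb Z^K\setminus\{0\}$ has $\langle k\rangle\le T$ and $|k\cdot a|\le r$. Since $k\cdot a=(k-s(k)p)\cdot z$, for fixed $p$ and $k$ the measure of such $z$ is $O(\min(1,r/\|k-s(k)p\|_\infty))$.

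The vectors with $s(k)=0$ contribute $O(rT^{(K-1)/2})$. Now fix $s(k)=s\ne0$. For each $k_1$ there are $O(T^{(K-2)/2})$ choices of the other coordinates, and

$$\sum_{k_1:\,|k_1-sp_1|\le\sqrt T}\min\Big(1,\frac r{|k_1-sp_1|}\Big)\le O(r\ln T)+\min\Big(1,\frac r{\operatorname{dist}(sp_1,\mathbb Z)}\Big).$$

The integral of the right hand side over $p$ is $O(r\ln T)$, uniformly in $s$. Summing over $|s|\le T$, we obtain the total bound $O(T^{-\eta}\ln T)$. The Borel–Cantelli lemma along $T=2^j$ gives (6) almost everywhere. It remains to take countably many cubes and values of $\eta$. □

## 5 Lower bounds

Consider a realization with $n$ states, in its stationary regime. Let $w$ solve (4), and define

$$w_t=w(x_t),\qquad \delta_t=w_{t+1}-w_t+Z_t-m.$$

A small premium forces the sequence $w_t$, which takes at most $n$ values, to follow the random walk $-S_t$ closely.

**Lemma 4** *We have $\mathbb E|\delta_t|\le(2+1/\kappa)(\lambda-m)$.*

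*Proof* By (4), the conditional risk of $\delta_t$ given $x_t$ equals $\lambda-m$. Let $\mu=\mathbb E[\delta_t|x_t]$. By stationarity $\mathbb E\mu=0$, and by (2)

$$\mu+\kappa\,\mathbb E\big[|\delta_t-\mu|\,\big|\,x_t\big]\le\lambda-m.$$

Hence $\mathbb E|\mu|=2\mathbb E\mu_+\le2(\lambda-m)$ and $\mathbb E|\delta_t-\mu|\le(\lambda-m)/\kappa$. □

*Proof of the lower bound in Theorem 2(i)* Order the values of $w$, and shorten to $D$ every gap between consecutive values that is longer than $D$. The resulting function $\tilde w$ has oscillation at most $nD$. An increment of $\tilde w$ either equals the corresponding increment of $w$, or has the same sign and a smaller absolute value which is still at least $D$. In both cases

$$|\tilde w_{t+1}-\tilde w_t+Z_t-m|\le|\delta_t|.$$

Summation gives $\mathbb E|S_T|\le nD+T\,\mathbb E|\delta_1|$. By the central limit theorem, $\mathbb E|S_T|\ge\sqrt T/C$. Taking $T$ equal to a large constant multiple of $n^2$, we obtain $\mathbb E|\delta_1|\ge1/(Cn)$, and Lemma 4 applies. □

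For part (iii) we must also count the values of $w$ at fine scales. We use increments of entropy between scales, a technique familiar from fractal geometry (cf. [9]). The difficulty is that the state may contain information about future costs. The next lemma removes it by averaging over many time intervals.

We write $\operatorname{Ent}$ for the Shannon entropy and put $H(r)=\operatorname{Ent}\lfloor w_1/r\rfloor$. Clearly $0\le H(r)\le\ln n$.

**Lemma 5** *Suppose $\mathbb E|\delta_1|\le\varepsilon$. Let $r\le R$ be integer powers of 2, and let $\tau$ be a bounded positive random integer, independent of the chain, with $\varepsilon\mathbb E\tau\le r$ and $\mathbb E\tau\le R^2$. Then*

$$H(r)-H(R)\ge\operatorname{Ent}\lfloor S_\tau/r\rfloor-C.$$

*Proof* Let $1=t_0<t_1<\cdots$ have independent increments distributed as $\tau$, independent of the chain. Define

$$U_j=\lfloor w_{t_j}/r\rfloor,\qquad V_j=\lfloor w_{t_j}/R\rfloor,\qquad Y_j=\Big\lfloor\frac1r\sum_{t_{j-1}\le t<t_j}(Z_t-m)\Big\rfloor.$$

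The $Y_j$ are independent copies of $\lfloor S_\tau/r\rfloor$. As $V_j$ is a function of $U_j$, we have $\operatorname{Ent}(U_j|V_j)=H(r)-H(R)$.

The sum of $\delta_t$ over one interval has absolute mean at most $r$, and $\mathbb E|S_\tau|\le DR$. Therefore

$$\mathbb E|Y_j+U_j-U_{j-1}|\le3,\qquad \mathbb E|V_j-V_{j-1}|\le D+2.$$

Integer random variables with bounded absolute mean have bounded entropy. We can recover $Y_1,\dots,Y_J$ by specifying $V_0$, then the differences $V_j-V_{j-1}$, then each $U_j$ given $V_j$, and finally the numbers $Y_j+U_j-U_{j-1}$. The chain rule yields

$$J\operatorname{Ent}Y_1\le\ln n+(J+1)\big(H(r)-H(R)\big)+CJ.$$

Divide by $J$ and let $J\to\infty$. □

*Proof of the lower bound in Theorem 2(iii)* Fix $\eta\in(0,1/2)$ and suppose $\mathbb E|\delta_1|\le\varepsilon$, where $\varepsilon$ is sufficiently small. Let $R_0$ be the largest power of 2 not exceeding $\varepsilon^{\eta-1}$. Let $R_1$ be the largest power of 2 for which $N=R_1^2$ satisfies $2\varepsilon N^{1+K/2+\eta}\le1$. Then $1<R_1\le R_0$.

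*Coarse scales.* Suppose $R\le R_0$ and $\max(1,\varepsilon^\eta R)\le r\le R$. Lemma 5 applies with $\tau=R^2$. By the Berry–Esseen theorem, $S_\tau$ falls in any interval of length $r$ with probability at most $Cr/R$. Thus $H(r)-H(R)\ge\ln(R/r)-C$. At most $\lceil2/\eta\rceil$ such steps lead from $R_0$ to $R_1$, and so

$$H(R_1)\ge(1-\eta)\ln(1/\varepsilon)-\tfrac12\ln N-C. \tag{7}$$

*Fine scales.* Let $r$ be the largest power of 2 not exceeding $N^{-K/2-\eta}$, and let $\tau$ be uniform on the integers in $(N/2,N]$. Lemma 5 applies with $R=R_1$.

Let $k$ be the vector of counts of the cost values among $Z_1,\dots,Z_\tau$. Then $s(k)=\tau$ and $S_\tau=k\cdot a$. Multinomial probabilities are at most $C\tau^{-(K-1)/2}$, so every value of $k$ has probability at most $CN^{-(K+1)/2}$. By Chebyshev's inequality, the event

$$F=\{\|k-\tau p\|_\infty^2\le N^{1+\eta/K}\}$$

has probability at least $1-CN^{-\eta/K}$.

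Two different values $k,k'$ possible on $F$ satisfy $\langle k-k'\rangle\le5N^{1+\eta/K}$. Condition (6), with $\eta/4$ in place of $\eta$, gives $|(k-k')\cdot a|>r$ for large $N$. Thus $\lfloor S_\tau/r\rfloor$ determines $k$ on $F$, and

$$\operatorname{Ent}\lfloor S_\tau/r\rfloor\ge\mathbb P(F)\operatorname{Ent}(k\,|\,F)\ge\tfrac{K+1}2\ln N-C.$$

Combining this with Lemma 5 and (7), we conclude that

$$\ln n\ge H(r)\ge\Big(1-\eta+\frac K{K+2+2\eta}\Big)\ln\frac1\varepsilon-C.$$

The coefficient tends to $(2K+2)/(K+2)$ as $\eta\downarrow0$. Lemma 4 completes the proof. □

## 6 Upper bounds: reversed automata

Our realizations are obtained by letting a finite automaton read the costs and then reversing time. The state thus becomes a summary of future costs. This resembles the backward construction of the stationary waiting time in a queue [13]. Shifting the costs, we assume in this section that $m=0$.

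An *automaton* has a finite set $\mathscr Y$ of states, an initial state $o$, and *levels* $\ell:\mathscr Y\to(-L,L)$ with $\ell(o)=0$. In each step it reads a new cost. Depending on its state, on this cost, and possibly on independent randomization, it moves to a state other than $o$ or stops. We assume that a run stops almost surely, and we discard unreachable states.

Restarting at $o$ after each stop produces an irreducible chain. We denote its stationary version by $\{y_j\}$, and the cost read at $y_j$ by $Z_j$. Fix $p_0>0$ with $h(p_0)\le1/4$.

**Lemma 6** *Let $L\ge D+2$ and $\varepsilon\ge0$. Assume that the following conditions are satisfied:*

(a) *For every $y\ne o$, the conditional risk of $\ell(y_0)+Z_0-\ell(y_1)$ given $y_1=y$ is at most $\varepsilon$;*

(b) *With probability at least $1-p_0$, the state $y$ and the cost $Z$ of the last step of a run satisfy $\ell(y)+Z\le-L+1$.*

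*Then there is a realization with $K|\mathscr Y|$ states and $\lambda\le\varepsilon$.*

*Proof* The process $x_t=(y_{-t},Z_{-t})$ is a stationary irreducible Markov chain. With $c(y,z)=z$ it is a realization, because an independent identically distributed sequence is reversible. Since $Z_1$ is independent of $(y_0,Z_0,y_1)$, the state following $(y,z)$ has the law of $(y_0,Z_0)$ given $y_1=y$. For $u(y,z)=\ell(y)+z$ we obtain

$$c(y,z)+\sigma(u,(y,z))-u(y,z)=\varrho\big(\ell(y_0)+Z_0\,\big|\,y_1=y\big)-\ell(y).$$

For $y\ne o$ this is at most $\varepsilon$, by (a). For $y=o$, the conditional law is that of the last step of a run. By (b) and (3), the expression is then at most $-L+1+(2L+D)/4\le0$. Lemma 2(ii) applies. □

In the three constructions below, $\varepsilon$ is small and $L=A/\varepsilon$, where $A$ is a large constant. The automaton stops when the level of its proposed next state leaves $(-L,L)$. The state $o$ is a separate copy of the starting point.

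We use a consequence of Hoeffding's lemma and the maximal inequality for supermartingales. If a random walk has independent identically distributed increments, bounded by a constant, with mean at most $-\varepsilon/C$, then it tends to $-\infty$ and

$$\mathbb P(\text{the walk ever reaches }x)\le e^{-\varepsilon x/C'},\quad x>0, \tag{8}$$

where $C'$ depends only on these constants.

*Proof of the upper bound in Theorem 2(i)* The states are the multiples of $\varepsilon/2$ in $(-L,L)$, each being its own level. After reading $Z$ at $y$, the automaton proposes the least multiple of $\varepsilon/2$ that is at least $y+Z-\varepsilon$. Condition (a) holds pathwise. The level after $j$ steps is at most $S_j-\varepsilon j/2$. By (8), for large $A$ the run ends at the lower boundary with probability at least $1-p_0$, which gives (b). The number of states is at most $C\varepsilon^{-2}$. □

*Proof of Theorem 2(ii)* The states are the points in $(-L,L)$ of a lattice containing all $a_i$. Let $a_1>0$ be the largest cost. The automaton moves from $y$ to $y+Z$, with one exception. If $y\ne o$ and $Z=a_1$, then with probability $\varepsilon$ it ignores the cost and stays at $y$.

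Given $y_1=y\ne o$, the probability that the preceding cost was ignored is exactly $\varepsilon p_1$, because $y_0$ and $y_1$ have the same distribution. The variable in (a) equals $a_1$ on this event and 0 otherwise. Its risk is $a_1h(\varepsilon p_1)\le C\varepsilon$, as the densities are uniformly bounded.

After the first step, the level is a random walk with mean increment $-\varepsilon p_1a_1$, so (8) gives (b). Lemma 6 provides a realization with at most $C/\varepsilon$ states and $\lambda\le C\varepsilon$. □

For part (iii), we follow the costs exactly for long periods and round only occasionally. Choose a linear map $g:\mathbb R^K\to\mathbb R^{K-2}$ such that $g(p)=0$ and $k\mapsto(s(k),g(k),k\cdot a)$ is an isomorphism. This is possible because $s(p)=1$, $p\cdot a=0$, and $a\ne0$. For $K=2$ the map $g$ is absent. Define

$$B_T=\{k\in\mathbb R^K:\ |s(k)|\le T,\ \|g(k)\|_\infty\le T^{1/2},\ |k\cdot a|\le T^{-K/2}\}.$$

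**Lemma 7** *Suppose the distribution is Diophantine and $\eta>0$. For all large $T$, every translate of $T^\eta B_T$ contains a point of $\mathbb Z^K$.*

*Proof* This is the usual transference argument. Let $\mu_1\le\dots\le\mu_K$ be the successive minima of $B_T$ with respect to $\mathbb Z^K$. The vector $k-s(k)p$ is a linear function of $(g(k),k\cdot a)$, so $\langle k\rangle\le CT$ on $B_T$. By (6), $\mu_1\ge T^{-\eta/K}/C$.

The volume of $B_T$ does not depend on $T$. Minkowski's second theorem [4, Chap. VIII], which states that $\mu_1\cdots\mu_K\operatorname{vol}(B_T)\le2^K$, gives $\mu_K\le CT^{(K-1)\eta/K}$. Expand a point of $\mathbb R^K$ in $K$ linearly independent integer vectors of $\mu_KB_T$ and round the coefficients. The error lies in $(K/2)\mu_KB_T$, which is contained in $T^\eta B_T$ for large $T$. □

*Proof of the upper bound in Theorem 2(iii)* Fix $\eta\in(0,1/2)$. For large $T$ put

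$$u=T^{1+\eta},\qquad v=T^{1/2+\eta},\qquad \varepsilon=T^{-(K+2)/2},\qquad r=\varepsilon u=T^{-K/2+\eta}.$$

The states are vectors $k\in\mathbb Z^K$, with levels $\ell(k)=k\cdot a-\varepsilon s(k)$. The automaton starts at 0. After reading $a_i$, it adds the $i$th unit vector to $k$, which changes the level by $a_i-\varepsilon$. It then applies the following rules, in order.

1. If $\|g(k)\|_\infty>2v$, it stops. We call this a *failure*.
2. If $s(k)\ge9u$, it replaces $k$ by an integer vector $k'$, selected by Lemma 7, such that
$$|s(k')|\le u,\qquad\|g(k')\|_\infty\le v,\qquad\ell(k)+r\le k'\cdot a\le\ell(k)+3r.$$
3. If the absolute value of the level is at least $L$, it stops.

A replacement raises the level by an amount in $[0,4r]$. Hence (a) holds pathwise. At least $8u$ steps precede the first replacement and separate consecutive ones. Therefore the level after $j$ steps is at most

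$$S_j-\varepsilon j+4r\,\frac j{8u}=S_j-\frac{\varepsilon j}2.$$

By (8), the run stops almost surely, and for large $A$ it stops at the upper boundary with probability at most $p_0/2$.

Let $J=\lceil\varepsilon^{-3}\rceil$. The run survives $J$ steps only if $S_J>\varepsilon J/2-L$, and the probability of this tends to zero as $T\to\infty$. A failure requires the increments of $g$ over some window of at most $10u+1$ steps to have a sum of norm exceeding $v$. These increments are independent and bounded, with mean $g(p)=0$. By Hoeffding's inequality, a failure occurs in the first $J$ steps with probability at most $CJ^2\exp(-T^\eta/C)$, which also tends to zero. This proves (b).

All states satisfy $|s(k)|\le9u$, $\|g(k)\|_\infty\le2v$, and $|k\cdot a|\le2L$. Their number is at most

$$Cuv^{K-2}L\le CT^{K+1+(K-1)\eta}.$$

By Lemma 6, $\Delta_n\le T^{-(K+2)/2}$ whenever $n\ge CT^{K+1+(K-1)\eta}$. Since $\eta$ is arbitrarily small, the proof of Theorem 2 is complete. □

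## 7 Relation to entropic and risk-sensitive criteria

For independent identically distributed costs, the obvious realization uses the current cost as the state. Equation (4) is then solved by $w=c$ and $\lambda=\varrho(Z_1)$. Theorem 1 therefore characterizes the entropic value-at-risk.

**Corollary 1** *Under (1), the following statements are equivalent:*

(i) *For every independent identically distributed cost sequence with finitely many values, no realization has a larger long-run risk than the obvious one;*

(ii) *$\varrho(Y)=\operatorname{EVaR}_d(Y)$ for all $Y$ with finitely many values.*

Theorem 1 also identifies the comparisons that do not depend on the modeler. One cost process has a long-run risk no larger than another, in all realizations of both, if and only if the value $\bar m$ of the first is at most the mean of the second.

Finally, consider a finite controlled model in which every deterministic stationary policy $\pi$ induces an irreducible chain. Let $\Lambda_\pi$ correspond to the cost process of $\pi$. A decision maker who is unsure of the right state description may judge $\pi$ by the supremum $\bar\lambda(\pi)$ of the long-run risks of all realizations of that process.

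**Corollary 2** *Under (1), with both minima taken over deterministic stationary policies,*

$$\min_\pi\bar\lambda(\pi)=\inf_{\gamma>0}\Big\{\min_\pi\frac{\Lambda_\pi(\gamma)}\gamma+\frac d\gamma\Big\}.$$

*Proof* Apply Theorem 1 to each policy and interchange the two minimizations. □

The inner problem is the risk-sensitive problem of Howard and Matheson [10]. Thus guarding against the choice of states leads from any Markov risk measure of the class considered to exponential utility, and the original measure enters only through $d$.

We have not determined how many states are needed to approach the upper endpoint $\bar m$, nor the analogue of Theorem 2 for dependent costs.
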